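\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Sum}{\mathrm{sum}}
\newcommand{\Max}{\mathrm{max}}
\newcommand{\Min}{\mathrm{min}}

\begin{document}

\begin{center}
{\Large \bf When two stable randomly stopped extensions share a finite-dimensional invariant model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

A positive stopping model that forms a one-parameter composition semigroup, identity included, turns randomly stopped sums, maxima and minima into idempotent model extensions. We determine when two such extensions of different kinds have a common finite-dimensional invariant model. For maxima and minima, and models containing a law with infinite support, this happens exactly when both stopping models are geometric. For models containing a non-negative law other than the point mass at zero, it never happens for sums and minima. For sums and maxima, and the same models, it happens exactly when the inverse Koenigs function of one stopping model is a normalized Borel transform, of some positive order, of that of the other. In that case some scale family is invariant. No density, moment or tail condition is imposed. It follows that the Marshall--Olkin extension is the only idempotent extension obtained by composing two of these extensions of different kinds.

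\section{Introduction}

Given a parametric model for the size of a claim, one often needs a model for the total of a random number of claims and for the largest of them. Given a model for the lifetime of a component, one needs models for standby, parallel and series systems of random size. These are randomly stopped sums, maxima and minima, and it is convenient when they stay in the parametric family that one started with.

The best known families of this type are those of Marshall and Olkin (1997), which are preserved by geometric maxima and also by geometric minima. Marshall and Olkin suggested that the geometric model is essentially the only one with such a stability property; see also Satheesh and Nair (2004). Valero and Ginebra (2026) showed that, for one operation at a time, there are many others. They proved that the regular finite-dimensional positive stopping models that give idempotent extensions are one-parameter commuting families described by a Koenigs function. We call these stopping models \emph{stable}. Each of them embeds any parametric model in an invariant one, at the cost of at most one parameter.

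The Marshall--Olkin families, however, are invariant under two operations. This paper asks for which pairs of stable extensions that is possible with finitely many parameters. The dimension argument of Valero and Ginebra does not apply when one of the operations is a sum. It relies on Lie's classification of groups acting on the line, whereas sums act pointwise on Laplace transforms and extremes act pointwise on distribution functions. Their compositions are not given by functions of one variable.

Let $\N$ and $\M$ be stable stopping models with inverse Koenigs functions $\sum\kappa_ky^k$ and $\sum\ell_ky^k$. Call a law on $[0,\infty)$, other than the point mass at zero, a \emph{lifetime law}. We prove the following.
\begin{enumerate}
\item Some finite-dimensional model containing a law with infinite support is invariant under $\N$-stopped maxima and $\M$-stopped minima if and only if $\N$ and $\M$ are geometric (Theorem \ref{thm:mm}).
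\item No finite-dimensional model containing a lifetime law is invariant under $\N$-stopped sums and $\M$-stopped minima (Theorem \ref{thm:smin}).
\item Some finite-dimensional model containing a lifetime law is invariant under $\N$-stopped sums and $\M$-stopped maxima if and only if, for some $\alpha>0$,
$$\ell_k=\frac{\Gamma(1+\alpha)^k}{\Gamma(1+\alpha k)}\,\kappa_k\qquad\text{for all }k\ge1$$
(Theorem \ref{thm:smax}, our main result).
\end{enumerate}
The laws may be discrete, continuous or singular, and the stopping variables may have infinite mean. The third statement is a rigidity result: if there is an invariant model of any finite dimension, then there is an invariant scale family. It shows, for instance, that geometric sums are compatible with exactly one stable model of maxima, the Sibuya model, and that geometric maxima are compatible with no stable model of sums.

The closest earlier work concerns a single law that is reproduced up to location and scale. For random sums, see Gnedenko and Korolev (1996), Bunge (1996), Satheesh, Nair and Sandhya (2002), Klebanov et al.\ (2012) and Sarantsev (2026). For random extremes, see Voorn (1987) and Satheesh and Nair (2002, 2004). Valero and Ginebra (2025) study the relations between the extensions by maxima, by minima and by their inverses. Here nothing is assumed about how the operations move the parameters, and the appearance of a scale family is a conclusion.

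Section 2 fixes the notation. Section 3 shows that finite dimension forces certain kernels to have finite rank. Section 4 treats maxima with minima, and Section 5 treats sums with extremes. Section 6 gives consequences and examples, and Section 7 lists what remains open. The three propositions are proven in the appendices.

\section{Basic definitions and notation}

\subsection{Stable stopping models}

\begin{definition}\label{def:stable}
A stable stopping model is a family $\N=\{N_\theta\mid\theta\in(0,1]\}$ of positive integer-valued random variables with probability generating functions (pgfs)
$$h_\theta(t)=\kappa(\theta K(t)),\qquad \kappa=K^{-1},$$
where the Koenigs function $K(t)=t+\cdots$ has non-negative Taylor coefficients and maps $[0,1)$ onto $[0,\infty)$.
\end{definition}

These are the models of Theorems 4 and 5 of Valero and Ginebra (2026) that contain the identity variable. Equivalently, $N_\theta$ is the size at time $-\log\theta$ of a non-explosive Markov branching process in which each individual splits at rate one into $\nu\ge2$ individuals (Athreya and Ney, 1972, Chapter III; Goryainov, 2002). The generator
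$$v(t)=K(t)/K'(t)=t-E[t^\nu]$$
satisfies
\begin{equation}\label{eq:flow}
\theta\,\partial_\theta h_\theta=v(h_\theta)=h_\theta'\,v,\qquad y\kappa'(y)=v(\kappa(y)).
\end{equation}
It is strictly concave, $t(1-t)\le v(t)\le t$, and $\int dt/v(t)$ diverges at both $0$ and $1$. By concavity, $v(t)/t$ is non-increasing and $v(t)/(1-t)$ is non-decreasing. We put
$$m_\N=\lim_{t\to1}\frac{v(t)}{1-t}=E[\nu]-1\in[1,\infty].$$
One has $m_\N=1$ only for the geometric model, where $v(t)=t(1-t)$ and $\kappa(y)=y/(1+y)$.

For a second stable model $\M$ we write $g_\theta,L,\ell,u$ in place of $h_\theta,K,\kappa,v$. The functions $\kappa$ and $\ell$ are real analytic on $[0,\infty)$, with Taylor coefficients $\kappa_k$ and $\ell_k$ at zero.

\subsection{Randomly stopped extensions}

We identify measures with their distribution functions. For a measure $D$ and a function $\eta$ on $[0,\infty)$, let $(D*\eta)(x)=\int_{[0,x]}\eta(x-s)\,dD(s)$. For a power series $f(t)=\sum f_kt^k$, let $f^*(F)=\sum f_kF^{*k}$, while $f(F)$ denotes the function $x\mapsto f(F(x))$. With $\ee$ a standard exponential variable, let
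$$\widehat\eta(z)=z\int_0^\infty e^{-zx}\eta(x)\,dx=E[\eta(\ee/z)],\qquad z>0.$$
For a measure this is the Laplace--Stieltjes transform.

For a statistical model $\X$, that is, a set of laws on the line, define
\begin{align*}
\Sum_\N(\X)&=\{h_\theta^*(F)\mid F\in\X,\ \theta\in(0,1]\},\\
\Max_\N(\X)&=\{h_\theta(F)\mid F\in\X,\ \theta\in(0,1]\},\\
\Min_\N(\X)&=\{1-h_\theta(1-F)\mid F\in\X,\ \theta\in(0,1]\}.
\end{align*}
These are the three kinds of \emph{stable extension}. Each is idempotent, and its image contains $\X$. The model $\X$ is \emph{invariant} under an extension $\mathcal T$ if $\mathcal T(\X)=\X$.

The model $\M$ will always be used for extremes. We set
$$w(t)=u(t)\ \text{ for }\Max_\M,\qquad w(t)=u(1-t)\ \text{ for }\Min_\M.$$
In both cases $w$ is concave, vanishes at $0$ and $1$, and satisfies $w(t)\ge t(1-t)$.

\subsection{Finite-dimensional statistical models}

We use a weak notion of finite dimension, so that the results cover the usual ones.

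\begin{definition}\label{def:dim}
A model $\X$ has $n$ free parameters if there are points $x_1,\dots,x_n$, a non-empty open set $U\subset\mathbb R^n$, and a weakly continuous map $q\mapsto F_q$ from $U$ to $\X$ with $F_q(x_i)=q_i$ for all $i$. The model is finite-dimensional if this holds for only finitely many $n$.
\end{definition}

\begin{remark}\label{rem:dim}
A model that is a topological manifold of dimension $d$ in the weak topology has at most $d$ free parameters, by invariance of domain. So does a countable union of families $\{F_\gamma\}$ indexed by subsets of $\mathbb R^d$, identifiable or not, in which each $F_\gamma(x)$ is locally Lipschitz in $\gamma$. Indeed, its evaluations at $d+1$ points form a null set.
\end{remark}

\section{Invariant models and kernels of finite rank}

A kernel $R(a,b)$ has \emph{finite rank} if the functions $R(a,\cdot)$ span a finite-dimensional space. The same is then true of the functions $R(\cdot,b)$. Given two extensions, a \emph{descendant} of a law $F_0$ is any law obtained from $F_0$ by applying them finitely many times. The following result is proven in Appendix 1.

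\begin{proposition}\label{prop:rank}
Let $\X$ be a finite-dimensional model and let $F_0\in\X$.
\begin{enumerate}
\item[(a)] If $\X$ is invariant under $\Max_\N$ and $\Min_\M$, then $F_0$ has a descendant $F$ for which the kernel
\begin{equation}\label{eq:kmm}
\frac{w(h_\tau(t))}{v(h_\tau(t))},\qquad \tau\in(0,1),\quad t\in F(\mathbb R)\cap(0,1),
\end{equation}
has finite rank.
\item[(b)] Let $F_0$ be a lifetime law, and let $\X$ be invariant under $\Sum_\N$ and under one of $\Max_\M$ and $\Min_\M$. Then $F_0$ has a descendant $F$ with unbounded support for which, with $G_\tau=h_\tau^*(F)$, the functions
\begin{equation}\label{eq:Y}
Y_\tau=\tau^{-1}\,(K')^*(G_\tau)*w(G_\tau),\qquad\tau\in(0,1),
\end{equation}
span a finite-dimensional space. In the case of $\Max_\M$, the kernel
\begin{equation}\label{eq:P}
P(\theta,x)=\frac{v^*(g_\theta(F))(x)}{u(g_\theta(F(x)))},\qquad\theta\in(0,1),\quad F(x)>0,
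\end{equation}
also has finite rank.
\end{enumerate}
\end{proposition}

Finite rank allows two limits to be interchanged. For minima this will be decisive. The first lemma serves to avoid a moment condition on $\M$.

\begin{lemma}\label{lem:slow}
Let $w(t)=u(1-t)$. There is a sequence $\tau_k\to0$ such that $w(t_k)/w(\tau_k)\to b$ whenever $t_k/\tau_k\to b\in(0,\infty)$.
\end{lemma}

\begin{proof}
The function $\mu(t)=w(t)/t$ is non-increasing. For each $k\ge2$ there is $\tau_k<k^{-2}$ with $\mu(\tau_k/k)\le(1+1/k)\mu(k\tau_k)$. Otherwise iteration would give $\mu(t)\ge ct^{-\delta}$ near zero for some $c,\delta>0$, and $\int_0dt/w(t)$ would converge. For this sequence, $\mu(t_k)/\mu(\tau_k)\to1$.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $w$ and $\tau_k$ be as in Lemma \ref{lem:slow}. Let $R(\tau,n)$, for $\tau\in(0,1)$ and $n\ge1$, be a non-negative kernel of finite rank such that
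$$\limsup_{n\to\infty}R(\tau,n)\le\frac1{m_\N}\ \text{ for every }\tau,\qquad
\lim_{k\to\infty}\frac{\tau_k}{w(\tau_k)}R(\tau_k,n)=1\ \text{ for every }n.$$
Then $\N$ and $\M$ are geometric.
\end{lemma}

\begin{proof}
The sequences $R(\tau,\cdot)$ are bounded and span a finite-dimensional space. In such a space pointwise convergence implies uniform convergence, so the second limit is uniform in $n$. Hence $(1-o(1))\,w(\tau_k)/\tau_k\le1/m_\N$. The left side tends to $m_\M$. Since both constants are at least one, $m_\M=m_\N=1$.
\end{proof}

\section{Models invariant under maxima and minima}

\begin{theorem}\label{thm:mm}
Let $\N$ and $\M$ be stable stopping models. There is a finite-dimensional model that contains a law with infinite support and is invariant under $\Max_\N$ and $\Min_\M$ if and only if $\N$ and $\M$ are geometric.
\end{theorem}

\begin{proof}
Geometric maxima multiply the odds $F/(1-F)$ by $\theta$, and geometric minima divide them by $\theta$. Thus the logistic location family is invariant under both.

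Conversely, let $F_0$ be a law with infinite support in such a model. Changing the sign of all variables interchanges maxima and minima. We may therefore assume that the values of $F_0$ in $(0,1)$ accumulate at a point of $(0,1]$. The same holds for the descendant $F$ in Proposition \ref{prop:rank}(a).

The kernel (\ref{eq:kmm}) is analytic in $t\in(0,1)$. If the accumulation point is less than one, apply the identity theorem to its vanishing minors, one variable at a time. This shows that the kernel has finite rank for $t$ ranging over all of $(0,1)$. In either case it has finite rank along a sequence $t_n\to1$.

For fixed $\tau$, the kernel tends to $1/m_\N$ as $t\to1$, because $w(t)\sim1-t$. For fixed $t$, one has $h_\tau(t)/\tau\to K(t)$ as $\tau\to0$. Hence both $w(h_{\tau_k}(t))/w(\tau_k)$ and $v(h_{\tau_k}(t))/\tau_k$ tend to $K(t)$. Lemma \ref{lem:ends} applies.
\end{proof}

The support condition is needed, since the set of all laws on a fixed finite set is invariant under all maxima and minima.

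\section{Models invariant under sums and extremes}

\subsection{Preliminary notation and results}\label{sec:prelim}

Throughout this subsection $F$ is the law given by Proposition \ref{prop:rank}(b). Put
$$J=K^*(F),\qquad A(z)=\widehat J(z)=K(\widehat F(z)),\qquad \varepsilon(z)=-\frac{zA'(z)}{A(z)}>0.$$
The function $A$ is convex and decreasing, $A(0+)=\infty$, and $\widehat G_\tau=\kappa(\tau A)$. Since $K^*(G_\tau)=\tau J$ and $G_\tau^{*k}\le G_\tau^k$,
\begin{equation}\label{eq:sandwich}
\kappa(\tau J(x))\le G_\tau(x)\le\tau J(x).
\end{equation}
Since $1-\widehat F$ is concave and vanishes at zero,
\begin{equation}\label{eq:eps}
\varepsilon(z)=\frac{-z\widehat F'(z)}{v(\widehat F(z))}\le\frac{1-\widehat F(z)}{v(\widehat F(z))}\longrightarrow\frac1{m_\N}\qquad(z\to0).
\end{equation}

Our central object is the kernel
\begin{equation}\label{eq:R}
R(\tau,z)=\frac{E[w(G_\tau(\ee/z))]}{v(\widehat G_\tau(z))},\qquad\tau\in(0,1),\quad z>0.
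\end{equation}
It compares the rates at which the two extensions change the transform of $G_\tau$. From $K'=K/v$ we get $\widehat Y_\tau(z)=A(z)R(\tau,z)$, so $R$ has finite rank. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
0\le R(\tau,z)\le\frac{w(\widehat G_\tau(z))}{v(\widehat G_\tau(z))}.
\end{equation}

We shall look at $G_\tau$ on large scales. Given a sequence $z_n\to0$ and $y>0$, define for large $n$
$$G_{n,y}(x)=G_{y/A(z_n)}(x/z_n),\qquad\text{so that}\qquad \widehat G_{n,y}(z)=\kappa\!\left(y\,\frac{A(zz_n)}{A(z_n)}\right).$$
By (\ref{eq:eps}), $\varepsilon$ is bounded near zero. Hence, along a subsequence, $A(zz_n)/A(z_n)\to a(z)\in(0,\infty)$ for all $z>0$. By the extended continuity theorem (Feller, 1971, XIII.1), $G_{n,y}$ converges almost everywhere to a non-decreasing, right-continuous function $H_y$ with values in $[0,1]$. Bounded convergence then gives
\begin{equation}\label{eq:limit}
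\widehat H_y(z)=\kappa(y\,a(z)),\qquad
R\!\left(\frac y{A(z_n)},zz_n\right)\longrightarrow\frac{E[w(H_y(\ee/z))]}{v(\widehat H_y(z))}.
\end{equation}
The function $H_y(x)$ is also non-decreasing in $y$, because $G_\tau(x)$ is non-decreasing in $\tau$.

The next two results are proven in Appendix 2. The second deals with equal generators, for which these first-order limits give no contradiction.

\begin{proposition}\label{prop:poly}
Assume that $w$ is analytic at zero, with $w(t)=t+O(t^2)$.
\begin{enumerate}
\item[(a)] There are $\sigma_1,\dots,\sigma_d\in(0,1)$ and functions $c_i(\tau)$, which are $O(\tau)$ as $\tau\to0$, such that
$$R(\tau,z)-1=\sum_{i=1}^dc_i(\tau)\,(R(\sigma_i,z)-1)\qquad\text{for all }\tau,z.$$
\item[(b)] If $z_n\to0$, $b_n\in\mathbb R$, and $b_n\,(R(y/A(z_n),z_n)-1)$ has a finite limit for every $y>0$, then the limit is a polynomial in $y$ that vanishes at zero.
\end{enumerate}
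\end{proposition}

\begin{proposition}\label{prop:diag}
Under the hypotheses of Proposition \ref{prop:rank}(b), one cannot have $w=v$.
\end{proposition}

\subsection{Sums and minima}

\begin{theorem}\label{thm:smin}
Let $\N$ and $\M$ be stable stopping models. No finite-dimensional model that contains a lifetime law is invariant under both $\Sum_\N$ and $\Min_\M$.
\end{theorem}

\begin{proof}
Suppose that there is one, and consider the kernel $R(\tau,1/n)$. By (\ref{eq:jensen}), it satisfies the first hypothesis of Lemma \ref{lem:ends}.

By (\ref{eq:sandwich}) and Lemma \ref{lem:slow}, $w(G_{\tau_k}(x))/w(\tau_k)\to J(x)$ for every $x$. Concavity gives $w(s)\le w(\tau)s/\tau$ for $s\ge\tau$, and $w(s)\le w(\tau)/(1-\tau)$ for $s\le\tau$. The ratio is therefore at most $J(x)+2$, and dominated convergence yields
$$E[w(G_{\tau_k}(\ee/z))]/w(\tau_k)\longrightarrow A(z).$$
Also $v(\widehat G_\tau(z))/\tau\to A(z)$ as $\tau\to0$. This is the second hypothesis of Lemma \ref{lem:ends}, so both models are geometric. Then $w(t)=t(1-t)=v(t)$, contrary to Proposition \ref{prop:diag}.
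\end{proof}

\subsection{Main result: sums and maxima}

\begin{theorem}\label{thm:smax}
Let $\N$ and $\M$ be stable stopping models. The following are equivalent.
\begin{enumerate}
\item[(i)] Some finite-dimensional model that contains a lifetime law is invariant under $\Sum_\N$ and $\Max_\M$.
\item[(ii)] The scale family of some continuous law on $(0,\infty)$ is invariant under $\Sum_\N$ and $\Max_\M$.
\item[(iii)] For some $\alpha>0$,
\begin{equation}\label{eq:borel}
\ell_k=\frac{\Gamma(1+\alpha)^k}{\Gamma(1+\alpha k)}\,\kappa_k\qquad\text{for all }k\ge1.
\end{equation}
\end{enumerate}
When they hold, $\ell$ extends to an entire function, $m_\N\le1/\alpha$, and a family as in (ii) is
\begin{equation}\label{eq:scale}
H_y(x)=\ell\!\left(\frac{y\,x^\alpha}{\Gamma(1+\alpha)}\right),\qquad\widehat H_y(z)=\kappa(yz^{-\alpha}),\qquad y>0.
\end{equation}
\end{theorem}

\begin{proof}
Assume (iii). Since $\kappa$ has a positive radius of convergence, $\ell$ is entire. The first formula in (\ref{eq:scale}) defines a continuous law, equal to $\sum\kappa_ky^kx^{\alpha k}/\Gamma(1+\alpha k)$. Termwise integration gives the second formula for large $z$, and analyticity gives it for all $z>0$. Hence $h_\theta^*(H_y)=H_{\theta y}=g_\theta(H_y)$, which proves (ii). Moreover
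$$\alpha\,v(\widehat H_y(z))=-z\widehat H_y'(z)\le1-\widehat H_y(z),$$
and letting $z\to0$ gives $\alpha m_\N\le1$. Statement (ii) implies (i) by Remark \ref{rem:dim}.

Now assume (i), and use the notation of Subsection \ref{sec:prelim} with $w=u$. By Proposition \ref{prop:diag}, $u\ne v$.

\emph{Step 1: $\varepsilon(z)$ does not tend to zero as $z\to0$.} If it did, then in (\ref{eq:limit}) we would have $a\equiv1$ and $H_y\equiv\kappa(y)$. By Proposition \ref{prop:poly}(b), the function $p(y)=u(\kappa(y))/v(\kappa(y))$ would be a polynomial with $p(0)=1$. By (\ref{eq:flow}),
$$\int_1^\infty\frac{dy}{y\,p(y)}=\int_{\kappa(1)}^1\frac{dt}{u(t)}=\infty.$$
So $p\equiv1$ and $u=v$, a contradiction. In view of (\ref{eq:eps}), it follows that $m=m_\N$ is finite.

\emph{Step 2: a limit on which the two extensions agree.} Let $\beta(t)=u(t)/(1-t)$, which is non-decreasing. From $K'/K=1/v\ge1/(m(1-t))$ we get $K(t)\ge c(1-t)^{-1/m}$ near one, with $c>0$. If $\beta/K$ were bounded away from zero near one, $\int^1dt/u(t)$ would converge. Hence there are $z_n\to0$ such that $t_n=\widehat F(z_n)$ satisfies $\beta(t_n)/K(t_n)\to0$.

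Fix $z\ge1$, and let $\sigma_i$ be as in Proposition \ref{prop:poly}(a). For large $n$ we have $1/2\le\widehat G_{\sigma_i}(zz_n)\le t_n$. Then (\ref{eq:jensen}) and $v(t)\ge t(1-t)$ give $R(\sigma_i,zz_n)\le2\beta(t_n)$. As $A(z_n)=K(t_n)$, Proposition \ref{prop:poly}(a) yields
$$\left|R\!\left(\frac y{A(z_n)},zz_n\right)-1\right|\le C\,y\,\frac{1+\beta(t_n)}{K(t_n)}\longrightarrow0.$$
Pass to a subsequence for which (\ref{eq:limit}) holds. For all $y>0$ and $z\ge1$,
$$E[u(H_y(\ee/z))]=v(\widehat H_y(z))=y\,\partial_y\widehat H_y(z).$$
Integrate with respect to $dy/y$ and use the uniqueness of Laplace transforms. This gives
$$H_{y_2}(x)-H_{y_1}(x)=\int_{y_1}^{y_2}u(H_y(x))\,\frac{dy}y$$
for almost every $x$. Both sides are right-continuous in $x$, so the identity holds for every $x>0$.

Thus $y\mapsto H_y(x)$ solves $y\,\partial_yH=u(H)$. Since $\int dt/u(t)$ diverges at both ends, the solutions with values in $[0,1]$ are the constants $0$ and $1$ and the functions $\ell(by)$, $b>0$. The constants are excluded for $x>0$, because $H_y$ is monotone in $x$ and $\widehat H_y(1)=\kappa(y)$ ranges over all of $(0,1)$. Therefore
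$$H_y(x)=\ell(yB(x))$$
for a non-decreasing, right-continuous function $B:(0,\infty)\to(0,\infty)$.

\emph{Step 3: $B$ is a power.} Let $Z_z=B(\ee/z)/a(z)$. By (\ref{eq:limit}), $E[\ell(yZ_z)]=\kappa(y)$ for all $y,z>0$. Let $\xi$ be independent of $\ee$, with $\Pr(\xi\le s)=\ell(e^s)$. The last identity says that the law of $\xi-\log Z_z$ does not depend on $z$.

Since $\Pr(\xi\le s)\le e^s$, the characteristic function of $\xi$ extends analytically to a strip bordering the real axis, continuously up to that axis. It therefore vanishes on no interval. Dividing by it, we find that the law of $Z_z$ does not depend on $z$.

Two non-decreasing, right-continuous functions of $\ee$ with the same law are equal. As $a(1)=1$, we obtain $B(x/z)=a(z)B(x)$ for all $x,z>0$. By monotonicity, $B(x)=cx^\alpha$ and $a(z)=z^{-\alpha}$ for some $c>0$ and $\alpha\ge0$.

If $\alpha=0$, then $\ell(cy)=\kappa(y)$ and $u=v$, which is excluded. So $\alpha>0$, and $\ell(cx^\alpha)$ has transform $\kappa(z^{-\alpha})$. For large $z$, so does $\sum\kappa_kx^{\alpha k}/\Gamma(1+\alpha k)$. The two functions coincide, and hence $c^k\ell_k=\kappa_k/\Gamma(1+\alpha k)$. The case $k=1$ gives $c=1/\Gamma(1+\alpha)$, and (\ref{eq:borel}) follows.
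\end{proof}

\section{Consequences and examples}

\subsection{Uniqueness of the Marshall--Olkin extension}

By Theorem \ref{thm:smin}, no finite-dimensional model containing a lifetime law is invariant under stable extensions of all three kinds. The three theorems also decide when two kinds can be combined into one idempotent extension.

\begin{corollary}\label{cor:mo}
Take two stable extensions of different kinds, and let $\mathcal T$ be a finite composition of them in which each appears at least once. Then $\mathcal T(\mathcal T(\X))=\mathcal T(\X)$ for every $\X$ if and only if they are the geometric maximum and the geometric minimum.
\end{corollary}

\begin{proof}
In the geometric case $\mathcal T$ multiplies the odds by an arbitrary positive constant. This is the Marshall--Olkin extension, which is idempotent.

Conversely, let $1-F_0(x)=1/\log(e+x)$ for $x\ge0$, and let $\mathcal Y=\mathcal T(\{F_0\})$. This model is a finite union of the continuously differentiable chains of Appendix 1, so it is finite-dimensional. Each factor $\mathcal T_i$ of $\mathcal T$ satisfies $\mathcal Y\subset\mathcal T_i(\mathcal Y)\subset\mathcal T(\mathcal Y)=\mathcal Y$. By Theorems \ref{thm:mm} and \ref{thm:smin}, it remains to exclude a sum combined with a maximum.

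By Karamata's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Section 1.7), $1-F$ is slowly varying at infinity if and only if $1-\widehat F$ is slowly varying at zero. For a non-constant pgf $h$, the map $s\mapsto1-h(1-s)$ is increasing, concave and zero at zero, so it preserves slow variation. Hence $1-\widehat F$ is slowly varying for every descendant $F$ of $F_0$. By concavity, $-z\widehat F'(z)=o(1-\widehat F(z))$, and so $\varepsilon(z)\to0$. This contradicts Step 1 in the proof of Theorem \ref{thm:smax}.
\end{proof}

\subsection{Compatible pairs of sums and maxima}

Call $(\N,\M)$ \emph{compatible} if it satisfies the conditions of Theorem \ref{thm:smax}.

\begin{example}\label{ex:gamma}
For an integer $k\ge1$, let $\N$ be the model of Harris (1948), with $v(t)=t-t^{k+1}$ and $\kappa(y)=y(1+y^k)^{-1/k}$. For $\alpha=1/k$, the function $\kappa(z^{-\alpha})=(1+z)^{-1/k}$ is the transform of the gamma law with shape $1/k$. Formula (\ref{eq:borel}) gives
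$$\ell(y)=\int_0^ye^{-(\gamma s)^k}\,ds,\qquad\gamma=\Gamma(1+1/k).$$
Its inverse satisfies $L'=\exp((\gamma L)^k)$, so $L$ has non-negative Taylor coefficients, and $L(1-)=\infty$. The function $u=L/L'$ has $u'=1-k(\gamma L)^k$ and $u(1-)=0$. Hence $t-u(t)$ is the pgf of a variable that is at least two, and $L$ defines a stable model $\M$. The pair is compatible, and the gamma scale family with shape $1/k$ is invariant.
\end{example}

For $k=1$, $\N$ is geometric, $\M$ is the Sibuya model $g_\theta(t)=1-(1-t)^\theta$, and the invariant laws are exponential. The stability of gamma laws under Harris sums, and of exponential laws under Sibuya maxima, is known (Satheesh, Nair and Sandhya, 2002; Satheesh and Nair, 2002).

\begin{corollary}
Let $\N$ and $\M$ be stable stopping models.
\begin{enumerate}
\item[(a)] The pair $(\N,\M)$ is not compatible if $\N=\M$, if $m_\N=\infty$, or if the generator $u$ of $\M$ is entire. The last case includes geometric and Harris maxima.
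\item[(b)] If $\N$ is geometric, the pair is compatible if and only if $\M$ is the Sibuya model.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two cases of (a) follow from Proposition \ref{prop:diag} and Theorem \ref{thm:smax}. If $u$ and $\ell$ are entire, then $y\ell'=u(\ell)$ on $\mathbb C$. By uniqueness for this equation, $\ell$ omits the values $0$ and $1$ on $\mathbb C\setminus\{0\}$. By Picard's great theorem $\ell$ is a polynomial. This is impossible, since $\ell$ is non-constant and bounded on $[0,\infty)$.

In (b) we have $\alpha\le1$, and $\alpha=1$ gives the Sibuya model. If $\alpha<1$, then $\widehat H_1(z)=1/(1+z^\alpha)$ gives $1-H_1(x)\sim x^{-\alpha}/\Gamma(1-\alpha)$, and so $L(t)\sim C/(1-t)$. Since $(1-t)L'(t)/L(t)\to1/m_\M$, this forces $m_\M=1$. Then $\M$ is geometric, which (a) excludes.
\end{proof}

\begin{example}\label{ex:two}
An invariant model need not be a scale family. Consider the laws with $\Pr(X>x)=ce^{-\lambda x}$ for $x\ge0$, where $c\in(0,1]$ and $\lambda>0$. Sibuya maxima raise the survival function to a power, and geometric sums keep the transform linear fractional. So this two-parameter model is invariant under both. The same holds for the integer-valued laws with $\Pr(X>n)=ce^{-\lambda n}$, $n\ge0$.
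\end{example}

\section{Discussion}

Every stable stopping model has many finite-dimensional invariant models for a single operation. Requiring invariance under a second operation is very restrictive. For maxima and minima it singles out the geometric model, which gives a precise form to the uniqueness that Marshall and Olkin expected. For lifetime laws, sums are incompatible with minima, and they are compatible with maxima only through the identity (\ref{eq:borel}).

Several questions remain open. Theorem \ref{thm:smax} decides whether a given pair is compatible, but we have not listed all pairs that satisfy (\ref{eq:borel}). Nor have we described all invariant models of a compatible pair; Example \ref{ex:two} shows that there can be more than (\ref{eq:scale}). Our results on sums use Laplace transforms, and do not cover models in which every law takes both signs. Finally, we have not considered stopping models that have mass at zero or that lack the identity variable.

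\section*{Appendix 1: Proof of the proposition in Section 3}

The choice of a composition of maximal rank below is a standard device in geometric control theory; see Krener (1974).

\begin{proof}[Proof of Proposition \ref{prop:rank}]
In case (b), if $F_0$ has bounded support, replace it by $h_{1/2}^*(F_0)$. This law has unbounded support, since a continuous-time branching process can split any number of times. In both cases the set $I=\{x\mid0<F(x)<1\}$ is then the same for all descendants $F$ of $F_0$. For sums this follows from
\begin{equation}\label{eq:compare}
\theta F\le h_\theta^*(F)\le F.
\end{equation}

A \emph{step} is one of the maps $F\mapsto T_\theta F$ that define the two extensions. A \emph{chain} is a family $F_p$, $p\in(0,1)^n$, obtained by applying to $F_0$ a fixed sequence of $n\ge0$ steps with parameters $p_1,\dots,p_n$. It is continuous in total variation, because each step is a mixture of convolutions, maxima or minima with continuous weights.

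To each step we attach a function $V(F)$ and a linear map $DT_\theta(F)$, acting on functions that vanish outside $I$:
$$\begin{array}{lll}
\text{for an extreme,}&V(F)=\pm w(F),&DT_\theta(F)\eta=\eta\,w(T_\theta F)/w(F),\\[3pt]
\text{for a sum,}&V(F)=v^*(F),&DT_\theta(F)\eta=(h_\theta')^*(F)*\eta.
\end{array}$$
The minus sign is for minima, and for $\Max_\N$ one reads $v$ in place of $w$.

The first map is clearly injective. The second is injective on locally bounded Borel functions. Indeed, $(h_\theta')^*(F)$ is a locally finite measure with an atom at zero. On a given interval $[0,x]$, after weighting by $e^{-zs}$ with $z$ large, this atom exceeds the rest of the mass. Comparing weighted supremum norms gives injectivity.

\emph{Differentiability.} We claim that $F_p(x)$ is continuously differentiable in $p$ for every $x$, and that
\begin{equation}\label{eq:chain}
\begin{split}
\partial_{p_i}(T_\theta F_p)&=DT_\theta(F_p)\,\partial_{p_i}F_p,\\
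\theta\,\partial_\theta(T_\theta F_p)&=DT_\theta(F_p)\,V(F_p)=V(T_\theta F_p).
\end{split}
\end{equation}
In case (a) this is the ordinary chain rule together with (\ref{eq:flow}). In case (b) we use induction on the length, and prove at the same time that
\begin{equation}\label{eq:bound}
|\partial_{p_i}F_p(s)|\le C\,w(F_p(s))\qquad(0\le s\le x),
\end{equation}
with $C$ depending on $x$ and locally uniform in $p$. An extreme step preserves these assertions, by the formulas for $V$ and $DT_\theta$.

For a sum step, use
$$F_q^{*k}-F_p^{*k}=\Big(\sum_{i+j=k-1}F_q^{*i}*F_p^{*j}\Big)*(F_q-F_p).$$
For $q$ near $p$, the measure in parentheses has mass at most $k\rho^{k-1}$ on $[0,x]$, for some $\rho<1$. It converges in total variation to $kF_p^{*(k-1)}$ as $q\to p$. The difference quotients of $F_p$ converge pointwise, and boundedly by (\ref{eq:bound}). Dominated convergence gives the first formula in (\ref{eq:chain}) and the continuity of that derivative. The second formula follows by termwise differentiation, since by (\ref{eq:flow}) the coefficient of $t^k$ in $\theta\,\partial_\theta h_\theta$ is at most $2k$ in absolute value.

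To check (\ref{eq:bound}), write $F=F_p$ and $G=h_\theta^*(F)$. For $r\le s\le x$, the concavity of $w$ and (\ref{eq:compare}) give
$$w(F(r))\le\frac{w(F(s))}{1-F(x)}\le\frac{w(G(s))}{\theta\,(1-F(x))}.$$
This bounds the derivatives in $p_i$. For the derivative in $\theta$, use $0\le v^*(G)\le G\le w(G)/(1-G(x))$ on $[0,x]$. The claim is proven.

\emph{Maximal rank.} The rank of a chain at $p$ is the dimension of the span of the functions $\partial_{p_i}F_p$. If the rank is $r$, then some $r$ parameters and $r$ evaluation points give a non-singular Jacobian. By the inverse function theorem, $\X$ has $r$ free parameters. Ranks are therefore bounded. Choose a chain and a point $p$ of maximal rank. Let $F=F_p$, and let $\mathcal E$ be the span of the derivatives at $p$.

Append any two steps $S_\tau$ and $T_\theta$ to this chain. By (\ref{eq:chain}), the derivatives of the longer chain span a space containing the image of
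$$DS_\tau(F)\,\mathcal E+\mathbb R\,V(S_\tau F)$$
under $DT_\theta(S_\tau F)$, where $V$ belongs to the step $T$. Both linear maps are injective, so maximality forces
\begin{equation}\label{eq:tangent}
V(S_\tau F)\in DS_\tau(F)\,\mathcal E\qquad\text{for all }\tau\in(0,1).
\end{equation}

Take for $S$ the maximum and for $T$ the minimum or the sum. Then (\ref{eq:tangent}) says that (\ref{eq:kmm}) or (\ref{eq:P}), respectively, has finite rank. Finally, take for $S$ the sum and for $T$ the extreme. Then $w(G_\tau)=(h_\tau')^*(F)*\eta$ for some $\eta\in\mathcal E$. Since $K'(h_\tau)h_\tau'=\tau K'$, we obtain $Y_\tau=(K')^*(F)*\eta$, which lies in a fixed finite-dimensional space.
\end{proof}

\section*{Appendix 2: Proofs of the propositions in Section 5}

Let $\mathcal B_x$ be the space of distribution functions of complex measures on $[0,x]$, with the total variation norm. It is a Banach algebra under convolution restricted to $[0,x]$. It is also one under pointwise multiplication, since a product of distribution functions describes the image of the product measure under the maximum.

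\begin{proof}[Proof of Proposition \ref{prop:poly}]
Choose a basis $Y_{\sigma_i}-J$ of the span of the functions $Y_\tau-J$, and write
$$Y_\tau-J=\sum_{i=1}^dc_i(\tau)(Y_{\sigma_i}-J).$$
Taking transforms and dividing by $A$ gives the identity in (a).

Each $c_i(\tau)$ is a fixed linear combination of the values of $Y_\tau-J$ at finitely many points, all in some interval $[0,x]$. For small $\tau$, (\ref{eq:sandwich}) allows us to invert $K^*(G_\tau)=\tau J$ in $\mathcal B_x$. Thus $G_\tau=\kappa^*(\tau J)=\tau J+\cdots$ is a convergent power series in $\tau$. So are $w(G_\tau)=\tau J+\cdots$ and $Y_\tau=J+\cdots$. Hence each $c_i$ agrees near zero with a convergent power series without constant term. This proves (a).

The span of these power series has a basis of the form $\tau^{k_j}(1+O(\tau))$, with distinct exponents $k_j\ge1$. Since $A(z_n)\to\infty$, the expression in (b) equals
$$\sum_jb_{n,j}\,y^{k_j}(1+o(1))$$
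for some numbers $b_{n,j}$ that do not depend on $y$. Evaluate it at points $y_i$ for which the matrix $(y_i^{k_j})$ is invertible. Convergence at those points shows that each sequence $b_{n,j}$ converges, and (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
Suppose that $w=v$.

\emph{Step 1: $\varepsilon(z)\to0$ as $z\to0$.} By (\ref{eq:jensen}), $0\le R\le1$. Proposition \ref{prop:poly}(a) then shows that $R(\tau,z)\to1$ uniformly in $z$ as $\tau\to0$. Every limit in (\ref{eq:limit}) therefore satisfies $E[v(H_y(\ee))]=v(E[H_y(\ee)])$. By strict concavity $H_y$ is constant, so $a\equiv1$. Thus $A$ is slowly varying at zero, and convexity gives
$$\varepsilon(z)\le2\,\frac{A(z/2)-A(z)}{A(z)}\longrightarrow0.$$

\emph{Step 2: choice of scales.} We use a version of P\'olya peaks (see Bingham, Goldie and Teugels, 1987). Put $\omega(x)=\max(x,1/x)^{1/4}$, so that $\omega(xx')\le\omega(x)\omega(x')$. Since $A(0+)=\infty$, the integral $\int_0^1\varepsilon(z)\,dz/z$ diverges. Hence there are $s_n\to0$ with $\varepsilon(s_n)s_n^{-1/4}\to\infty$.

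Let $z_n$ maximize $\varepsilon(z)/\omega(z/s_n)$ on $(0,1]$, and put $\delta_n=\varepsilon(z_n)$. Then
\begin{equation}\label{eq:peak}
\varepsilon(z)\le\delta_n\,\omega(z/z_n)\qquad(0<z\le1).
\end{equation}
Also $\varepsilon(s_n)\le\delta_n(s_n/z_n)^{1/4}$, and $\delta_n$ is bounded. So $z_n\to0$, and then $\delta_n\to0$.

\emph{Step 3: the second-order limit.} By (\ref{eq:flow}), $-z\widehat G_\tau'(z)=v(\widehat G_\tau(z))\,\varepsilon(z)\le\varepsilon(z)$. Since $re^{-r}>1/4$ on $[1,2]$, it follows that $G_\tau(2x)-G_\tau(x)\le4\varepsilon(1/x)$. By (\ref{eq:peak}),
$$G_{n,y}(2x)-G_{n,y}(x)\le4\delta_n\,\omega(x)\qquad(x\ge z_n).$$
Summing over dyadic intervals gives $|G_{n,y}(x)-G_{n,y}(1)|\le C\delta_n\omega(x)$ for $x\ge z_n$. This bound extends to $x<z_n$, because there $\delta_n\omega(x)\ge\varepsilon(1)$ by (\ref{eq:peak}).

Fix $y$, and let $t=\kappa(y)=E[G_{n,y}(\ee)]$. The non-decreasing functions
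$$\chi_{n,y}=\frac{G_{n,y}-t}{\delta_n\,v(t)}$$
are then bounded by $C_y\,\omega$, and $E[\omega(\ee)^2]<\infty$. By Helly's theorem we may assume that $\chi_{n,1}\to\chi$ almost everywhere. Since $y\kappa'(y)=v(t)$ and $A(zz_n)/A(z_n)\to1$,
$$\widehat\chi_{n,y}(z)=(1+o(1))\,\frac1{\delta_n}\log\frac{A(zz_n)}{A(z_n)}.$$
The limit of these transforms is thus $\widehat\chi(z)$ for every $y$. By Helly's theorem and uniqueness of transforms, $\chi_{n,y}\to\chi$ at the continuity points of $\chi$, for every $y$. Moreover $\widehat\chi_{n,y}'(1)=-1$. This passes to the limit by domination, so $E[\chi(\ee)^2]>0$.

The function $r(s)=v(t)+v'(t)(s-t)-v(s)$ lies between $0$ and $C_t(s-t)^2$ on $[0,1]$. Dominated convergence gives
$$\frac{1-R(y/A(z_n),z_n)}{\delta_n^2}=\frac{E[r(G_{n,y}(\ee))]}{\delta_n^2\,v(t)}\longrightarrow-\frac12\,v(t)\,v''(t)\,E[\chi(\ee)^2].$$
By Proposition \ref{prop:poly}(b), $v(\kappa(y))v''(\kappa(y))$ is a polynomial in $y$. By (\ref{eq:flow}) it equals $(y\,\partial_y)^2\log\kappa'(y)$. As $\log\kappa'$ is analytic on $[0,\infty)$, it is itself a polynomial. Since $\int_0^\infty\kappa'=1$, we conclude that
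\begin{equation}\label{eq:exp}
\kappa'(y)=e^{-Q(y)},\qquad Q\text{ a polynomial with leading term }by^j,\quad b>0,\ j\ge1.
\end{equation}

If the extreme is a minimum, then $v(t)=u(1-t)$ gives $m_\N=1$. Hence $\kappa'(y)=(1+y)^{-2}$, contrary to (\ref{eq:exp}). It remains to treat a maximum with $\M=\N$.

\emph{Step 4: exclusion of (\ref{eq:exp}) for maxima.} Let $B(x)=K(F(x))$, which tends to infinity with $x$. For every $\theta>0$, the function $F_\theta=\kappa(\theta B)$ is a lifetime law. The kernel (\ref{eq:P}) therefore extends to all $\theta>0$, as
$$P(\theta,x)=\frac{v^*(F_\theta)(x)}{\theta B(x)}\,e^{Q(\theta B(x))},\qquad F(x)>0.$$
It is real analytic in $\theta$. Indeed, $\kappa$ is entire by (\ref{eq:exp}), so $\theta\mapsto F_\theta\in\mathcal B_x$ is analytic. The norm of $F_\theta$ is $F_\theta(x)<1$, and $v^*$ is analytic on the open unit ball.

By finite rank, there are points $x_1,\dots,x_d$ such that every $P(\cdot,x)$ is a linear combination of the $P(\cdot,x_i)$ on $(0,1)$, and hence on $(0,\infty)$. Since $0\le v^*(F_\theta)\le1$, there is a constant $C_1$, independent of $x$, with
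\begin{equation}\label{eq:upper}
\limsup_{\theta\to\infty}\theta^{-j}\log P(\theta,x)\le C_1.
\end{equation}

On the other hand, $v'(\kappa(y))=1-yQ'(y)\to-\infty$, so $E[\nu]=\infty$. Hence $\Pr(\nu>n)\ge n^{-2}$ for infinitely many $n$. Fix $x_0>0$ with $F(x_0)>0$, and let $q(\theta)=1-F_\theta(x_0)$. This function decreases continuously to zero, and by (\ref{eq:exp}), $q(\theta)\ge\exp(-C_2\theta^j)$ for large $\theta$. For each large $n$ as above, choose $\theta$ with $q(\theta)=n^{-1/2}$.

Let $X_1,X_2,\dots$ have law $F_\theta$ and be independent of each other and of $\nu$. For fixed $x$ with $F(x)>0$, and $n$ large,
\begin{align*}
v^*(F_\theta)(x)&=\Pr(X_1\le x<X_1+\dots+X_\nu)\\
&\ge F_\theta(x)\,\Pr(\nu>n)\,\Pr\big(\mathrm{Bin}(n,n^{-1/2})>x/x_0\big)\ \ge\ \tfrac12\,n^{-2}=\tfrac12\,q(\theta)^4.
\end{align*}
The upper limit in (\ref{eq:upper}) is therefore at least $bB(x)^j-4C_2$. This exceeds $C_1$ for large $x$, a contradiction.
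\end{proof}

\section{Bibliography}

\begin{description}

\item[] Athreya, K.B., Ney, P.E. (1972). \emph{Branching Processes}. Springer.

\item[] Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476--1489.

\item[] Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications, Vol.\ II}, 2nd ed. Wiley.

\item[] Gnedenko, B.V., Korolev, V.Yu. (1996). \emph{Random Summation: Limit Theorems and Applications}. CRC Press.

\item[] Goryainov, V.V. (2002). Koenigs function and fractional iterates of probability generating functions. \emph{Sbornik: Mathematics}, 193, 1009--1025.

\item[] Harris, T.E. (1948). Branching processes. \emph{Annals of Mathematical Statistics}, 19, 474--494.

\item[] Klebanov, L.B., Kakosyan, A.V., Rachev, S.T., Temnov, G. (2012). On a class of distributions stable under random summation. \emph{Journal of Applied Probability}, 49, 303--318.

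\item[] Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM Journal on Control}, 12, 43--52.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Satheesh, S., Nair, N.U. (2002). A note on maximum and minimum stability of certain distributions. \emph{Calcutta Statistical Association Bulletin}, 53, 249--252.

\item[] Satheesh, S., Nair, N.U. (2004). On the stability of geometric extremes. \emph{Journal of the Indian Statistical Association}, 42, 99--109.

\item[] Satheesh, S., Nair, N.U., Sandhya, E. (2002). Stability of random sums. \emph{Stochastic Modelling and Applications}, 5, 17--26. arXiv:math/0311348.

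\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. \emph{SORT}, 49, 43--72.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\item[] Voorn, W.J. (1987). Characterization of the logistic and loglogistic distributions by extreme value related stability with random sample size. \emph{Journal of Applied Probability}, 24, 838--851.

\end{description}

\end{document}
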